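# The Price of Strong Adaptivity over Partial Intervals with Many Experts

Claude

*Autonomous unpublished manuscript*

**Abstract** For learning with $N$ experts, Wan, Tu and Zhang bound the regret on every interval of length $\tau\in[\tau_1,\tau_2]$ by a static term plus an overhead of order $\sqrt{\tau\ln r}$, where $r=\tau_2/\tau_1$. We ask how far above the minimax static regret such a guarantee must lie. For large $N$, we prove that the optimal overhead is $\sqrt\tau$ times
$$\Theta\left(\sqrt{\ln\Big(1+\frac r{\ln N}\Big)}+\frac{\ln\ln N}{\sqrt{\ln N}}\right).$$
Thus more experts make adaptivity cheaper, and the overhead is $o(\sqrt\tau)$ exactly when $r=o(\ln N)$. For narrow ranges we also find the sharp second-order term. One known length is as hard as the static problem with $N(\ln N)^{1+o(1)}$ experts, and a fixed ratio $r>1$ is as hard as the static problem with $N(\ln N)^{2+o(1)}$ experts. The algorithms are deterministic, and their regret and memory do not depend on the horizon.

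**Keywords** online learning, expert advice, strongly adaptive regret, minimax regret, lower bound

## 1 Introduction

Learning with expert advice (LEA) is a repeated game. In round $t$, the learner chooses a distribution $\mathbf x_t$ over $N$ experts, observes gains $\mathbf g_t\in[-1,1]^N$, and earns $\langle\mathbf x_t,\mathbf g_t\rangle$. Losses $\boldsymbol\ell_t\in[0,1]^N$ correspond to $\mathbf g_t=\mathbf 1-2\boldsymbol\ell_t$, which doubles the regret. The worst-case strongly adaptive regret of an algorithm is
$$\mathrm{SAR}(T,\tau)=\sup_{\mathbf g_1,\dots,\mathbf g_T}\ \max_{I\subseteq[T],\,|I|=\tau}\ \max_{i}\sum_{t\in I}\big(\mathbf g_t(i)-\langle\mathbf x_t,\mathbf g_t\rangle\big),$$
where $I$ ranges over intervals. It is at least the minimax static regret $V_N(\tau)=\inf\mathrm{SAR}(\tau,\tau)$, which is asymptotic to $\sqrt{2\tau\ln N}$ [2].

Wan, Tu and Zhang [1] proposed to control only the lengths $\tau\in[\tau_1,\tau_2]$. Up to iterated logarithms, they obtained $O(\sqrt{\tau\ln N}+\sqrt{\tau\ln r})$ with $r=\tau_2/\tau_1$, for every $T$. The two terms suggest that identifying an expert and identifying an interval are separate costs. To test this, we define the *price of adaptivity*
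$$P=\inf_{\text{algorithms}}\ \max_{\tau_1\le\tau\le\tau_2}\frac{\mathrm{SAR}(T,\tau)-V_N(\tau)}{\sqrt\tau}.$$
Throughout, we write
$$L=\ln N,\qquad v=\sqrt{\ln(1+r/L)}.$$
For large $N$, and intervals that are not too short, we show that the two costs interact.

- The price is $P=\Theta(v+\ln L/\sqrt L)$. It has order $\ln L/\sqrt L$ up to $r=\ln^2L$, grows like $\sqrt{r/L}$ up to $r=L$, and only then becomes logarithmic in $r$.
- For narrow ranges, the best guarantee proportional to $\sqrt\tau$ is $\sqrt{2\tau(L+(\alpha+o(1))\ln L)}$. Here $\alpha=1/2$ for one length and $\alpha=3/2$ for fixed $r>1$. The static problem has $\alpha=-1/2$.

## 2 Related Work

Hazan and Seshadhri [3] introduced adaptive regret, and Daniely et al. [4] its strong form. Jun et al. [5] achieved overhead $O(\sqrt{\tau\ln T})$, which remains the reference rate in recent work [6]. For one known length, Fixed Share gives an explicit bound [7], and it is optimal for the mix loss [8]. The shifted entropy of Buchbinder et al. [9] avoids the $\ln\tau$ term of Fixed Share. Tuned to one length, it gives $\alpha=1$ in the notation above (take a single rate in Lemma 2). Recent results on the static game with many experts are discussed in [10].

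**Table 1** Guarantees for LEA with gains in $[-1,1]$.

| Reference | Lengths | $\mathrm{SAR}(T,\tau)$ |
|---|---|---|
| [5] | all | $O(\sqrt{\tau L}+\sqrt{\tau\ln T})$ |
| [1] | $[\tau_1,\tau_2]$ | $O(\sqrt{\tau L}+\sqrt{\tau(\ln r+\ln\ln\tau_2)})$ |
| [7] | one | $\sqrt{2\tau(L+\ln\tau+1)}$ |
| This work | $[\tau_1,\tau_2]$ | $V_N(\tau)+O(v+\ln L/\sqrt L)\sqrt\tau$, optimal price |
| This work | one | $\sqrt{2\tau(L+(\frac12+o(1))\ln L)}$, optimal |

For lower bounds, Panigrahy and Popat [11] concatenate unfavorable blocks to rule out $O(\sqrt\tau)$ regret at all lengths. We use their device in Section 4.4. A related stochastic trade-off appears in [12]. Neither work studies the excess over $V_N(\tau)$.

Several other ingredients are borrowed. Our exponential potential is conjugate to the shifted entropy [9] and uses the Prod update [13]. Multiple learning rates and cancellation by negative quadratic terms appear in [14]. Sequential aggregation across scales comes from [15, 16], and heat potentials are studied in [17]. That each free endpoint multiplies a Gaussian exceedance probability by the squared threshold is classical for scan statistics [18]. Here we must also show that a learner cannot profit from the random starting point selected by such a scan.

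## 3 Main Results

The letters $c,C$ and all implied constants are absolute unless stated otherwise. We consider deterministic learners. The lower bounds extend to expected regret by replacing a randomized learner with its mean.

**Assumption 1.** $N$ exceeds a sufficiently large absolute constant, $\tau_1\ge\ln^3(Nr)$, and $T\ge2\tau_2$.

The condition on $T$ is needed only for the lower bounds.

### 3.1 Algorithms

**The Weighting Method.** An *account* $k$ has an input sequence $z_{t,k}$, a real state $y_k$, and a potential $\phi_k$. The potential is nonnegative, nondecreasing, convex and differentiable. An *exponential account* with parameters $(\eta,\epsilon)$ has potential
$$\phi(y)=\frac\epsilon\eta\big(e^{\eta y_+}-1-\eta y_+\big).$$
On input $z$, it adds $H_\eta(z)=\eta^{-1}\ln(1+\eta z)$ to its state.

> **Algorithm 1** (Aggregation). Set all states to zero and perform step 3 once. In each round $t$:
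> 1. Give account $k$ the weight $a_{t,k}=\phi_k'(y_k)$.
> 2. Observe the inputs and update the states.
> 3. Find a minimizer $d_t$ of $d\mapsto d+\sum_k\phi_k(y_k-d)$ and subtract it from every state. Then replace the state of each exponential account by its positive part.

An exponential account will always be present, so the minimizer exists. Its first-order condition says that the weights sum to one. Each account follows an expert or a learner, and we play the weighted average of their decisions.

**The Set of Rates.** For lengths in $[M',M]$, we use
$$\mathcal G(M',M)=\big\{\sqrt{2L/M}\,(1+L^{-1/2})^k:\ k=0,1,\dots\big\}\cap\big(0,\sqrt{2L/M'}\,\big].$$

> **Algorithm 2** (Narrow ranges). Run Algorithm 1 with one exponential account for each expert $i$ and each $\eta\in\mathcal G(\tau_1,\tau_2)$. Its input is $\mathbf g_t(i)$ and its parameters are $(\eta,1/(NL^{3/2}))$.

**Block Learners.** Wide ranges need two more components. The block learner $\mathcal B(M',M)$ has two layers, each running Algorithm 1 with exponential accounts. Let $\gamma=\frac16\sqrt{L/M}$.

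- For each $\eta\in\mathcal G(M',M)$, a base learner has one account per expert, with parameters $(\eta,1/(NL))$. If its own gain is $w_t^\eta$, its inputs are $(\mathbf g_t(i)-w_t^\eta)/(1+\eta w_t^\eta)$.
- The top layer has one account per base learner, with parameters $(\eta/24,L^{-2})$ and input $w_t^\eta-\gamma(w_t^\eta)^2$.

**Switches.** A switch with parameters $(\mu,\epsilon,\lambda,\delta)$ mixes an old learner and a new one. Define
$$Y(a)=\mu^{-1}\ln(1+a/\epsilon)+\lambda^{-1}\ln(1+a/\delta).$$
The switch keeps a state $y\in[0,Y(1)]$, initially zero, and gives the new learner weight $a=Y^{-1}(y)$. On old and new inputs $b$ and $n$, it adds $H_\mu(n)+H_\lambda(-b)$ to $y$ and clips the result to $[0,Y(1)]$.

> **Algorithm 3** (Wide ranges, $r>L$). Let $M_0=\tau_2$ and $M_j=4^{1-j}\tau_2/L$ for $j\ge1$. Let $J$ be the largest index with $M_J\ge\tau_1$. Set
> $$\gamma_j=\tfrac16\sqrt{L/M_j},\qquad \lambda_j=v/\sqrt{M_j},\qquad \mu_j=\lambda_j+\gamma_j/8,$$
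> $$\delta=\frac{\sqrt{L/r}}{48v},\qquad \beta_j=4\delta\sum_{j<l\le J}\lambda_l.$$
> Level $0$ is $\mathcal B(M_1,M_0)$. For $1\le j\le J$, level $j$ is a switch with parameters $(\mu_j,1/r,\lambda_j,\delta)$. Its old learner is level $j-1$ and its new learner is $\mathcal B(M_{j+1},M_j)$. A gain $w$ of either learner is fed to the switch as $w-\beta_jw^2$. Play level $J$.

**Gaussian Accounts.** For a single length $\tau$, put $\eta=\sqrt{2L/\tau}$ and
$$f(y)=\eta^{-1}\ln(1+e^{2\eta y}),\qquad\Gamma_m(y)=\mathbb E f(y+\sqrt mZ),\qquad Z\sim\mathcal N(0,1).$$
A *Gaussian account* with counter $m$ has potential $\Gamma_m$. In step 2, it adds its expert's gain to its state and decreases $m$ by one. It is deleted when $m$ reaches zero.

> **Algorithm 4** (One length). Let $\epsilon=1/(NL)$, $h=\lceil\eta^{-2}\rceil$ and $\theta=(2L+\frac12\ln L+\ln4)/\eta$. Run Algorithm 1 with a permanent and a temporary exponential account for each expert. Both have parameters $(\eta,\epsilon)$ and receive that expert's gains.
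>
> In every $h$-th round, between steps 2 and 3, replace each temporary account of state $y$ by a Gaussian account with state $y-\theta$ and counter $\tau$. After step 3, open new temporary accounts with state zero.

**Remark.** Algorithms 2 and 3 keep $O(N(1+\sqrt L\ln r))$ states, and Algorithm 4 keeps $O(NL)$. Each normalization solves one monotone scalar equation. Under Assumption 1, every evaluation of $H_\eta(z)$ above has $|\eta z|\le1/2$.

### 3.2 General Regret Bounds

We first locate the static benchmark, which follows from known results. Let $S_n,S_n^1,S_n^2,\dots$ be independent sums of $n$ uniform signs.

**Lemma 1.** For large $N$ and $\tau\ge L^3$, both $V_N(\tau)$ and $\mathbb E\max_{i<N}S^i_\tau$ equal $\sqrt\tau\,\big(\sqrt{2L-\ln L}+O(L^{-1/2})\big)$.

**Theorem 1** (Upper Bounds). Under Assumption 1, the following hold for every $\tau\in[\tau_1,\tau_2]$.

(a) Algorithm 2 has $\mathrm{SAR}(T,\tau)\le\sqrt{2L\tau}+(\frac32\ln L+C\sqrt r)\sqrt{\tau/(2L)}$.

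(b) If $r>L$, Algorithm 3 has $\mathrm{SAR}(T,\tau)\le\sqrt{2L\tau}+Cv\sqrt\tau$.

**Theorem 2** (Lower Bounds). Under Assumption 1, the following hold for every algorithm.

(a) If $\mathrm{SAR}(T,\tau)\le V_N(\tau)+p\sqrt\tau$ for $\tau\in\{\tau_1,\tau_2\}$, then $p\ge cv-C/\sqrt L$.

(b) If $\mathrm{SAR}(T,\tau_1)\le\kappa\sqrt{\tau_1}$, then $\kappa^2/2\ge L+\frac12\ln L-C\ln\ln L$.

(c) Fix $\zeta\in(0,1/10]$, let $r\ge1+\zeta$, and let $N$ be large in terms of $\zeta$. If $\mathrm{SAR}(T,\tau)\le\kappa\sqrt\tau$ for all $\tau\in[\tau_1,\tau_2]$, then $\kappa^2/2\ge L+\frac32\ln L-C\ln\ln L$.

Together, these theorems answer our question.

**Corollary 1** (Price of Adaptivity). Under Assumption 1,
$$P=\Theta\left(\sqrt{\ln\Big(1+\frac{\tau_2}{\tau_1\ln N}\Big)}+\frac{\ln\ln N}{\sqrt{\ln N}}\right).$$

*Proof.* Lemma 1 gives $\sqrt{2L\tau}-V_N(\tau)=O(\ln L\sqrt{\tau/L})$. For $r\le L$ we have $\sqrt{r/L}\le Cv$, so Theorem 1(a) gives the upper bound. For $r>L$, Theorem 1(b) does.

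Theorem 2(b) and Lemma 1 give $P\ge c\ln L/\sqrt L$. This absorbs the term $C/\sqrt L$ in Theorem 2(a), so $P\ge cv$ as well. ∎

**Remark.** The threshold $r\approx L$ has a simple cause. The rate suited to length $\tau_2$ is about $\sqrt{L/\tau_2}$, so abandoning a former leader costs about $\sqrt{\tau_2/L}$. This is negligible against $\sqrt{\tau_1}$ exactly when $r=o(L)$. At $r=\sqrt L$, for example, the price tends to zero, while the overhead coefficient $\sqrt{\ln r}$ of [1] tends to infinity.

### 3.3 Sharp Regret Bounds for Narrow Ranges

**Theorem 3.** Under Assumption 1 with $\tau_1=\tau_2=\tau$, Algorithm 4 has
$$\mathrm{SAR}(T,\tau)\le\sqrt{2L\tau}+\big(\tfrac12\ln L+C\sqrt{\ln L}\big)\sqrt{\tau/(2L)}.$$

Let $\kappa_*$ be the infimum over algorithms of $\max_{\tau_1\le\tau\le\tau_2}\mathrm{SAR}(T,\tau)/\sqrt\tau$. Squaring the bounds of Theorems 1(a) and 3, and comparing with Theorem 2(b, c), gives the next statement.

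**Corollary 2.** Under Assumption 1, as $N\to\infty$,
$$\frac{\kappa_*^2}2=\begin{cases}L+\frac12\ln L+O(\sqrt{\ln L}),&r=1,\\[2pt] L+\frac32\ln L+O_r(\ln\ln L),&r>1\text{ fixed}.\end{cases}$$

**Remark.** By Lemma 1, the static counterpart is $L-\frac12\ln L+O(1)$. An unknown position therefore multiplies the effective number of experts by $L^{1+o(1)}$, and an unknown length multiplies it by the same factor again.

## 4 Theoretical Analysis

### 4.1 Proof of Theorem 1(a)

For $|\eta z|\le1/2$, the series of the logarithm gives
$$z-\eta z^2\le H_\eta(z)\le z-\tfrac\eta3z^2,\qquad H_\eta(z)\ge z-\tfrac\eta2-\eta^2\quad\text{if also }|z|\le1.\tag{1}$$

Consider an exponential account with state $y\ge0$ and weight $a=\epsilon(e^{\eta y}-1)$. Omitting the positive parts in $\phi$ can only increase it. Hence
$$\phi(y+H_\eta(z))-\phi(y)\le az+\epsilon(z-H_\eta(z))\le az+\epsilon\eta z^2.\tag{2}$$
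Moreover,
$$\phi(y)\le a/\eta,\qquad y\le\eta^{-1}\ln(1+1/\epsilon)\quad\text{if }a\le1.\tag{3}$$

Let $\Phi_t\ge0$ be the total potential of Algorithm 1 at the start of round $t$. Suppose that it increases by at most $\sum_ka_{t,k}z_{t,k}+\xi_t$ before step 3. Since $d=0$ is a candidate in that step,
$$\Phi_{t+1}+d_t\le\Phi_t+\sum_ka_{t,k}z_{t,k}+\xi_t.$$
Summing over $I=[q,s]$ gives
$$\sum_{t\in I}\Big(d_t-\sum_ka_{t,k}z_{t,k}\Big)\le\Phi_q+\sum_{t\in I}\xi_t.\tag{4}$$

**Lemma 2.** Suppose all accounts are exponential, with parameters $(\eta_k,\epsilon)$ and $|\eta_kz_{t,k}|\le1/2$. For every interval $I$ and account $k$,
$$\sum_{t\in I}\Big(H_{\eta_k}(z_{t,k})-\sum_la_{t,l}z_{t,l}\Big)\le\frac{\ln(1+1/\epsilon)}{\eta_k}+\frac1{\min_l\eta_l}+\epsilon\sum_{t\in I}\sum_l\eta_lz_{t,l}^2.$$

*Proof.* The state of account $k$ is nonnegative at the start of $I$, and it increases by at least $H_{\eta_k}(z_{t,k})-d_t$ in round $t$. By (3), these quantities sum to at most $\ln(1+1/\epsilon)/\eta_k$. Now add (4), bounding $\xi_t$ by (2) and $\Phi_q$ by (3). ∎

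We record two properties of the grid. First, its rates sum to at most $3L/\sqrt{M'}$. Second, let $\tau\in[M',M]$ with $M'\ge L^3/4$, and let $\eta$ be the largest grid rate not exceeding $\sqrt{2L/\tau}$. For $0\le A\le3\ln L$,
$$\frac{L+A}\eta+\frac{\eta\tau}2+\eta^2\tau\le\sqrt{2L\tau}+(A+C)\sqrt{\frac\tau{2L}}.\tag{5}$$
Indeed, $x=\sqrt{2L/\tau}/\eta$ lies in $[1,1+L^{-1/2}]$, so $(x+1/x)/2\le1+1/(2L)$. Also $\eta^2\tau\le2L\le4\sqrt{\tau/L}$.

For Algorithm 2, apply Lemma 2 to the account of expert $i$ with this rate. By (1), the regret on an interval of length $\tau$ is at most
$$\frac{L+\frac32\ln L+1}\eta+\frac{\eta\tau}2+\eta^2\tau+\sqrt{\frac{\tau_2}{2L}}+\frac{3\tau}{\sqrt{L\tau_1}}.$$
The last two terms are $O(\sqrt{r\tau/L})$, and (5) completes the proof. ∎

### 4.2 Proof of Theorem 1(b)

A block learner keeps the optimal leading constant even after paying a quadratic penalty on its own gains. This reserve will pay for the switches.

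**Lemma 3.** Let $\max(M/L,L^3/4)\le M'\le M$, and let $n_t$ be the gain of $\mathcal B(M',M)$. For every expert $i$ and interval $I$ with $|I|\in[M',M]$,
$$\sum_{t\in I}\mathbf g_t(i)-\sum_{t\in I}(n_t-\gamma n_t^2)\le\sqrt{2L|I|}+C\sqrt{|I|}.$$

*Proof.* Choose $\eta$ as in (5) for $\tau=|I|$, and write $w_t=w_t^\eta$. The inputs of this base learner have weighted mean zero and absolute value at most $3$. They also satisfy
$$H_\eta(z_{t,i})=H_\eta(\mathbf g_t(i))-H_\eta(w_t).$$
Lemma 2, (1) and (5) give
$$\sum_I\mathbf g_t(i)-\sum_I\big(w_t-\tfrac\eta3w_t^2\big)\le\frac{L+\ln L+2}\eta+\frac{\eta\tau}2+\eta^2\tau+\frac{9\eta\tau}L\le\sqrt{2L\tau}+C\sqrt\tau.$$

In the top layer, the input $z=w_t-\gamma w_t^2$ has $|z|\le2|w_t|$, and $\gamma\le\eta/6$. Thus (1) gives $H_{\eta/24}(z)\ge w_t-\frac\eta3w_t^2$. By concavity, the weighted mean of the top inputs is at most $n_t-\gamma n_t^2$. Lemma 2 now gives
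$$\sum_I\big(w_t-\tfrac\eta3w_t^2\big)-\sum_I(n_t-\gamma n_t^2)\le C\Big(\frac{\ln L}\eta+\sqrt{\frac ML}+\frac\tau{L\sqrt{M'}}\Big)\le C\sqrt\tau.$$
Adding the two bounds proves the lemma. ∎

**Lemma 4.** If $|\mu n_t|,|\lambda b_t|\le1/2$, then on every interval $I$ a switch satisfies
$$\sum_I\big((1-a_t)b_t+a_tn_t\big)\ge\max\Big\{\sum_Ib_t,\ \sum_I(n_t-\mu n_t^2-\lambda b_t^2)-Y(1)\Big\}-E,$$
where $E=1/\mu+1/\lambda+\sum_I(\epsilon\mu n_t^2+\delta\lambda b_t^2)$.

*Proof.* Let $\phi_1,\phi_2$ be the exponential potentials with parameters $(\mu,\epsilon)$ and $(\lambda,\delta)$. Define the convex function
$$\Psi(y)=\min_{y'+y''=y}\big(\phi_1(y')+\phi_2(y'')\big).$$
It vanishes for $y\le0$. At $y=Y(a)$, the minimum is attained at $y',y''\ge0$ with $\phi_1'(y')=\phi_2'(y'')=\Psi'(y)=a$. By (3), $\Psi\le1/\mu+1/\lambda$ on $[0,Y(1)]$.

Let $o_t\ge0$ be the amount clipped at the upper endpoint in round $t$. The slope of $\Psi$ beyond that endpoint is at least one. Applying (2) to both potentials therefore gives
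$$\Psi(y_{t+1})+o_t\le\Psi(y_t)+a_t(n_t-b_t)+\epsilon\mu n_t^2+\delta\lambda b_t^2.$$
Hence $\sum_Ia_t(n_t-b_t)\ge\sum_Io_t-E$. The sum $\sum_Io_t$ is nonnegative. By (1) and the update rule, it is also at least $\sum_I(n_t-b_t-\mu n_t^2-\lambda b_t^2)-Y(1)$. ∎

We now analyze Algorithm 3, where $v\ge\sqrt{\ln2}$. Since $\sum_{j=1}^JM_j^{-1/2}\le2/\sqrt{\tau_1}$, for every $\tau\le\tau_2$ we have
$$\beta_0\le\gamma_0,\qquad\frac\tau r\sum_{j=1}^J\mu_j\le\frac{C(v+\sqrt L)}{\sqrt r}\sqrt\tau\le Cv\sqrt\tau.\tag{6}$$
Fix an interval $I$ of length $\tau\in[\tau_1,\tau_2]$. Let $b_t^j$ be the gain of level $j$, and put
$$U_j=\sum_{t\in I}\big(b_t^j-\beta_j(b_t^j)^2\big).$$
Then $U_J$ is the algorithm's gain on $I$.

By concavity, $U_j$ is at least the left side of Lemma 4 for switch $j$. Each input of that switch is at most twice the corresponding gain in absolute value, and $\beta_{j-1}=\beta_j+4\delta\lambda_j$. The first branch of Lemma 4 thus gives
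$$U_j\ge U_{j-1}-2/\lambda_j-4\mu_j\tau/r.\tag{7}$$

Choose $j\le J$ with $\tau\in[M_{j+1},M_j]$, and let $n_t$ be the gain of $\mathcal B(M_{j+1},M_j)$. We claim that
$$U_j\ge\sum_I(n_t-\gamma_jn_t^2)-Cv\sqrt\tau.\tag{8}$$
For $j=0$, this follows from $\beta_0\le\gamma_0$.

For $j\ge1$, we have $\beta_j\le\gamma_0\le\gamma_j/2$, so $\beta_j+4\mu_j\le\gamma_j+4\lambda_j$. The second branch of Lemma 4 then gives (8) with error $8\lambda_j\tau+Y(1)+E$. The first and last terms are $O(v\sqrt\tau)$ by (6) and $M_j/4\le\tau\le M_j$. For the middle term, use $\ln(1+r)\le\ln L+v^2$ and $\ln(1+1/\delta)\le Cv^2$ to get
$$Y(1)\le\frac{8\ln L}{\gamma_j}+\frac{Cv^2}{\lambda_j}\le Cv\sqrt\tau.$$
This proves (8).

Finally, $\sum_{l>j}2/\lambda_l\le4\sqrt{M_{j+1}}/v\le Cv\sqrt\tau$. Summing (7) over the later levels, and using (6), (8) and Lemma 3, proves the theorem. ∎

### 4.3 Proof of Lemma 1

Let $Q(x)=\Pr(Z\ge x)$. We use three published facts.

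- By minimax duality [19], $V_N(\tau)$ is the supremum, over laws of the gain sequence, of $\mathbb E[\max_i\sum_t\mathbf g_t(i)-\sum_t\max_j\mathbb E_{t-1}\mathbf g_t(j)]$.
- Suppose a martingale $X$ starts at zero and each increment lies in a predictable interval of length $2$. Then $\Pr(X_n\ge x\sqrt n)\le6Q(x)$ [20].
- By Cramér's theorem [21, Chapter VIII], for large $n$,
$$\Pr(S_n\ge x\sqrt n)\ge cQ(x)\qquad(0\le x\le3n^{1/6}).\tag{9}$$

Put $u=\sqrt{2L-\ln L}$, so that $NQ(u)=\Theta(1)$. The first fact bounds $V_N(\tau)$ by the largest possible expected maximum of the $N$ martingales $\sum_t(\mathbf g_t(i)-\mathbb E_{t-1}\mathbf g_t(i))$. The second fact then gives
$$V_N(\tau)/\sqrt\tau\le u+6N\int_u^\infty Q(x)\,dx\le u+C/u.$$

Conversely, let $X=\max_{i<N}S_\tau^i/\sqrt\tau$. Independent uniform signs show that $V_N(\tau)\ge\sqrt\tau\,\mathbb EX$. For $0\le y\le u$ we have $Q(u-y)\ge e^{uy/2}Q(u)$, so (9) gives
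$$\Pr(X<u-y)\le\exp(-ce^{uy/2}).$$
Also $\mathbb E(-X)_+\le2^{2-N}$. Integrating over $y$ yields $\mathbb EX\ge u-C/u$. ∎

### 4.4 Proof of Theorem 2(a)

Necessarily $p\ge0$. Give the first $N-1$ experts independent uniform signs, and give expert $N$ a deterministic sequence $b_t\in[-1,1]$. Let $a_t=\mathbb E\,\mathbf x_t(N)$, which depends only on $b_1,\dots,b_{t-1}$. The learner's expected gain in round $t$ is $a_tb_t$.

Put $z=p+C_1/\sqrt L$ for a large constant $C_1$, and let $B=z\sqrt{\tau_1}\ge L$. Comparing the learner with the best random expert, Lemma 1 gives
$$\sum_{t\in I}a_tb_t\ge-B\tag{10}$$
for every sequence $b$ and every interval of length $\tau_1$. Continuing $b$ with zeros extends (10) to shorter intervals inside $[1,\tau_2]$. Comparing the learner with expert $N$ gives
$$\sum_{t\le\tau_2}(1-a_t)b_t\le(\sqrt{2L}+z)\sqrt{\tau_2}.\tag{11}$$

Consider a block of $m\le\tau_1$ rounds after any fixed past, and fill it with uniform signs $b_t$. On this block, $D=\sum(1-a_t)b_t$ has mean zero, and (10) gives $D\le\sum b_t+B$. Hence
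$$\mathbb ED_+=\mathbb E(-D)_+\ge\mathbb E(S_m-B)_+.$$
Some sign pattern therefore has $D\ge\mathbb E(S_m-B)_+$. Choose such patterns block by block and fill the remaining rounds with zeros. By (11),
$$\lfloor\tau_2/m\rfloor\,\mathbb E(S_m-B)_+\le(\sqrt{2L}+z)\sqrt{\tau_2}.\tag{12}$$

There are three cases.

- If $z\le1$, take $m=\lceil B^2\rceil$. By (9), the expectation in (12) is at least $cB$. Thus $B\ge c\sqrt{\tau_2/L}$, and $z\ge c\sqrt{r/L}\ge cv$.
- If $1<z\le\sqrt{\ln(Nr)}$, take $m=\tau_1$. By (9) at $x=2z$, the expectation is at least $c\sqrt{\tau_1}e^{-3z^2}$. Thus $\sqrt{r/L}\le Ce^{4z^2}$, and $v\le Cz$.
- If $z>\sqrt{\ln(Nr)}$, then $z\ge v$.

In every case $z\ge cv$, as claimed. ∎

### 4.5 Proof of Theorem 2(b) and (c)

Write $\tau=\tau_1$ and let all gains be independent uniform signs. For part (b), take $\zeta=1/10$. Set
$$h=\lceil40\tau\ln L/L\rceil,\qquad n=\lfloor\zeta\tau/h\rfloor.$$
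We use the windows $(jh,\ \tau+(j+j')h]$ with $0\le j<n$. In part (b), $j'=0$ and we put $\nu=1$. In part (c), $0\le j'<n$ and we put $\nu=2$.

There are $K=n^\nu\le L^2$ windows. They lie in $[1,2\tau]$, have lengths in $[\tau,1.1\tau]$, and are all covered by the assumed guarantee. Define $u>0$ by
$$u^2/2=L+\ln K-\tfrac12\ln L-2\ln\ln L=L+(\nu-\tfrac12)\ln L-O(\ln\ln L).$$
Then $2L\le u^2\le4L$. It suffices to prove $\kappa\ge u-5/L$. Say that expert $i$ *hits* a window $I$ if $\sum_I\mathbf g_t(i)\ge u\sqrt{|I|}$.

**Some window is hit.** Let $X,X'$ be linear combinations of independent signs, with variance one and correlation $\rho\ge0$. Hoeffding's inequality for $X+X'$ gives
$$\Pr(X\ge u,\ X'\ge u)\le e^{-u^2/(1+\rho)}\le e^{-u^2/2-u^2(1-\rho)/4}.\tag{13}$$
Of two distinct windows, one has at least $h$ rounds outside the other. Their normalized sums therefore have correlation at most $1-h/(3\tau)$. By (13), a given expert hits both with probability at most $L^{-6}e^{-u^2/2}$.

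By (9) and Bonferroni's inequality, a given expert hits some window with probability at least
$$cKe^{-u^2/2}/\sqrt L=c\ln^2L/N.$$
The experts are independent, so the probability that no window is hit is at most $e^{-c\ln^2L}\le L^{-2}$.

Order the windows by right endpoint, breaking ties in a fixed way. Let $(q^*,s^*]$ be the first window that is hit, or the last window if none is. The learner's cumulative gain $W_t$ is a martingale with increments in $[-1,1]$. Since $s^*$ is a bounded stopping time, $\mathbb EW_{s^*}=0$. The time $q^*$ is not a stopping time and needs a separate argument.

**The starting point is nearly independent of the early gains.** Let $\omega_i$ be the first $\lfloor\tau/10\rfloor$ gains of expert $i$. These prefixes determine $W_q$ for every possible value $q$ of $q^*$. Define
$$Z_q=\Pr(q^*=q\mid\omega_1,\dots,\omega_N),\qquad\pi(\omega_i)=\Pr(i\text{ hits some window}\mid\omega_i).$$
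Replace $\omega_i$ by an independent copy $\omega_i'$ and keep all other gains. Then $q^*$ can change only if expert $i$ hits a window in one of the two versions. So $Z_q$ changes by at most $\pi(\omega_i)+\pi(\omega_i')$, and the Efron–Stein inequality gives
$$\operatorname{Var}Z_q\le2N\,\mathbb E\pi(\omega_1)^2\le2NK^2\max_I\mathbb E\big[\Pr(1\text{ hits }I\mid\omega_1)^2\big].$$

The last expectation is the probability that two walks, sharing only their prefix, both hit $I$. Their normalized sums have correlation at most $1/10$, so (13) bounds it by $N^{-1.8}$. Since $\mathbb EW_q=0$ and $\mathbb EW_q^2\le\tau$,
$$|\mathbb EW_{q^*}|=\Big|\sum_q\operatorname{Cov}(W_q,Z_q)\Big|\le L\sqrt{2\tau L^4N^{-0.8}}\le\sqrt\tau/L.$$

**Conclusion.** Suppose $\kappa<u$. When a window is hit, the regret guarantee forces $W_{s^*}-W_{q^*}\ge(u-\kappa)\sqrt\tau$. Otherwise the selected window is a fixed one, and by Cauchy–Schwarz this case contributes at least $-\sqrt{2\tau}/L$ to the expectation. Therefore
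$$\frac{\sqrt\tau}L\ge\mathbb E(W_{s^*}-W_{q^*})\ge\frac{(u-\kappa)\sqrt\tau}2-\frac{\sqrt{2\tau}}L,$$
which gives $\kappa\ge u-5/L$. ∎

### 4.6 Proof of Theorem 3

Fix $I=[q,s]$ of length $\tau$ and an expert $i$. By (4), the regret against $i$ is at most
$$\sum_I(\mathbf g_t(i)-d_t)+\sum_I\xi_t+\Phi_q.\tag{14}$$
We bound the three terms in turn, using $\eta^2\tau=2L\le3/\eta$.

**The first term.** By symmetry $\Gamma_m'(0)=1$, and $\Gamma_m'$ is strictly increasing. Since weights are at most one, every Gaussian account has a nonpositive state after step 3.

The temporary account of expert $i$ has a nonnegative state at the start of round $q$. Within $h$ rounds it becomes a Gaussian account, which survives through round $s$. By (1), its state after round $s$ is at least
$$\sum_I(\mathbf g_t(i)-d_t)-h(\eta/2+\eta^2)-\theta.$$
The first term of (14) is therefore at most $\theta+C/\eta$.

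**The second term.** By (2), the exponential accounts contribute at most $2N\epsilon\eta\tau=4/\eta$.

For $k=1,2,3$ we have $|f^{(k+1)}|\le(2\eta)^kf'$, and $\Gamma_m$ inherits these bounds. Also $\partial_m\Gamma_m=\Gamma_m''/2$. In particular, $\Gamma_m'(y)$ changes by a bounded factor when $m$ and $y$ change by at most one. For $|g|\le1$ and $m\ge1$, Taylor's formula gives
$$\Gamma_{m-1}(y+g)=\Gamma_m(y)+g\Gamma_m'(y)+\frac{g^2-1}2\Gamma_m''(y)+O(\eta^2)\Gamma_m'(y).$$
The third term is nonpositive, and the weights sum to one. Gaussian updates thus contribute $O(\eta^2\tau)=O(1/\eta)$. Deletions only lower the potential.

It remains to count the replacements. Since $\int f(w)e^{-\eta w}dw\le4/\eta^2$, completing the square in the Gaussian density gives
$$\Gamma_\tau(y-\theta)\le\frac{4e^{\eta(y-\theta)+\eta^2\tau/2}}{\eta^2\sqrt{2\pi\tau}}\le\frac\epsilon{2\eta}e^{\eta y}\le\phi(y)+\frac\epsilon\eta.$$
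At most $N(2L+1)$ replacements occur during $I$, and together they contribute $O(1/\eta)$. Hence $\sum_I\xi_t\le C/\eta$.

**The third term.** Consider a Gaussian account at the start of round $q$, with counter $m$ and state $y\le0$. A temporary state never exceeds the permanent state of the same expert. After the replacement, (1) shows that the Gaussian state gains at most $\eta/2+\eta^2$ per round relative to the permanent state. By (3),
$$y+\theta\le\frac{\ln(1+NL)}\eta+\Big(\frac\eta2+\eta^2\Big)(\tau-m).$$
For large $N$, this implies
$$y\le-\frac{\eta m}2+\frac{\ln L}\eta.\tag{15}$$

The function $f$ satisfies $f(w)\le f'(w)/\eta+2w_+$, and $f'(w)\ge1$ for $w\ge0$. For $x\ge0$, the Gaussian mean excess satisfies $\mathbb E[Z-x\mid Z>x]\le\min(1,1/x)$. Consequently,
$$\Gamma_m(y)\le\Big(\frac1\eta+2\min\Big\{\sqrt m,\frac m{|y|}\Big\}\Big)\Gamma_m'(y).$$
If $m\ge4\ln L/\eta^2$, then (15) gives $m/|y|\le4/\eta$. Otherwise $\sqrt m\le2\sqrt{\ln L}/\eta$. Together with (3), this shows that every account has potential at most $C\sqrt{\ln L}/\eta$ times its weight. Hence $\Phi_q\le C\sqrt{\ln L}/\eta$.

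The sum (14) is thus at most $\theta+C\sqrt{\ln L}/\eta$, which is the stated bound. ∎

## 5 Conclusions

For LEA with many experts, we determined up to absolute constants the optimal overhead of strong adaptivity over partial intervals. The overhead decreases with the number of experts, and it is $o(\sqrt\tau)$ exactly when $\tau_2/\tau_1=o(\ln N)$. For a fixed ratio, we also obtained the sharp coefficient of $\ln\ln N$ in the regret. The results require large $N$ and $\tau_1\ge\ln^3(Nr)$, and we have not optimized these thresholds. The leading constant of the price for general growing ratios, including the regime $\ln^2L\ll r\ll L$, is not determined here.
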